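# Generic Identifiability of the Latent Block Model on Categorical Data: Nearly Optimal Table Sizes for Every Shape

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Latent Block Model (LBM) with $g$ row clusters, $m$ column clusters and $r$ levels is known to be generically identifiable from a table with $2m-1$ rows and $2g-1$ columns. This paper determines, nearly exactly, which sizes $n\times d$ suffice. First, three counting conditions are shown to be necessary. They are proved to become sufficient once $O(\log(2\min(n,d)))$ rows and columns are added, uniformly in $g$, $m$ and $r$. Secondly, for fixed $n\ge3$ and $r$, the smallest sufficient number of columns is shown to be of order $(gm)^{1/(r^n-1)}$ whenever $C\le m\le g^{n-1}/C$, where $C$ depends on $n$ and $r$. In particular, for binary data and $g=m=q$ large, three rows and $O(q^{2/7})$ columns suffice. All results concern almost every parameter, with known numbers of clusters.

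**Key-words:** Co-clustering, Generic identifiability, Method of moments, Polynomial interpolation, Tensor decomposition.

## 1 Introduction

Co-clustering summarises a data table by grouping its rows and its columns simultaneously. The LBM (Govaert and Nadif, 2008) is a standard probabilistic model for this task. In applications the two dimensions of the table are often very different, and so are the two numbers of clusters. It is therefore natural to ask which shapes of table determine the parameter.

The model is defined as follows. The $n$ rows receive independent labels $z_i\in\{1,\dots,g\}$ with proportions $\boldsymbol\pi$. Independently, the $d$ columns receive independent labels $w_j\in\{1,\dots,m\}$ with proportions $\boldsymbol\rho$. Given the labels, the cells $y_{ij}\in\{1,\dots,r\}$ are independent, and $y_{ij}=h$ with probability $\alpha^h_{z_iw_j}$. The parameter $\theta=(\boldsymbol\pi,\boldsymbol\rho,\boldsymbol\alpha)$ ranges over a product of simplices $\Theta$.

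Keribin, Brault, Celeux and Govaert (2013, Theorem 1) proved identifiability for $n\ge2m-1$ and $d\ge2g-1$. They assume positive proportions, distinct mean responses for the row clusters, and distinct mean responses for the column clusters. These conditions hold almost everywhere, so the model is generically identifiable at those sizes. Their argument adapts that of Celisse et al. (2012) for the Stochastic Block Model, and recent extensions of the LBM still rely on it (Lacoste et al., 2025). To our knowledge, no smaller sizes have been established in general.

For the Stochastic Block Model with $q$ classes, Allman et al. (2009, 2011) obtained generic identifiability from a number of nodes polynomial in $q$. Improving on Lovász and Sós (2008), Grzesik et al. (2023) showed that $4q^2-q$ nodes always suffice, and that $2q+1$ suffice when the classes have distinct degrees.

Our purpose is to describe the whole set of sizes at which the LBM is generically identifiable. Section 2 locates this set up to a logarithmic number of rows and columns, for all $g$, $m$ and $r$. Section 3 treats a fixed number of rows, where a single extra row changes the order of magnitude of the answer. Section 4 discusses what remains open. The proofs are gathered in the appendices.

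**Notation** We write $s=r-1$ and $[k]=\{1,\dots,k\}$. Level $r$ is the reference level, so $\boldsymbol\alpha$ has coordinates $\alpha^h_{k\ell}$ with $h\in[s]$, and we set $\alpha^0_{k\ell}=1$. We put $\tau_k=\sum_\ell\rho_\ell\alpha^1_{k\ell}$ and $\sigma_\ell=\sum_k\pi_k\alpha^1_{k\ell}$. A property holds at a *general* point of an affine space if it holds outside a proper algebraic subset.

## 2 Identifiability for tables of any shape

A parameter $\theta$ is *identifiable from an $n\times d$ table* if every $\theta'\in\Theta$ giving the table the same distribution is a relabelling of $\theta$. The LBM is *generically identifiable* at this size if this holds for Lebesgue almost every $\theta$. The property passes to larger tables.

Let $N(n,d)$ be the number of $n\times d$ tables with $r$ levels, counted up to permutations of rows and of columns.

**Theorem 1 (Generic LBM identifiability)** *Let $g,m,n,d\ge1$ and $r\ge2$. Consider the conditions*

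- *$D_1$: $\;sgm+g+m-1\le N(n,d)$,*
- *$D_2$: $\;m(sg+1)\le\binom{sg+n}{n}$,*
- *$D_3$: $\;g(sm+1)\le\binom{sm+d}{d}$.*

*(a) If one of them fails, almost no parameter is identifiable from an $n\times d$ table.*

*(b) If all three hold, the LBM is generically identifiable from an $(n+e)\times(d+e)$ table for every integer $e\ge C\log(2\min(n,d))$, where $C$ is an absolute constant.*

**Proof.** See Appendix C.

Condition $D_1$ is the usual parameter count. Conditions $D_2$ and $D_3$ come from the two-sided structure: with $n$ rows, the column clusters are seen only through moments of order at most $n$, however many columns there are. Three comments are in order.

(i) Let $m$ and $r$ be fixed and let $g\to\infty$. Fix $n\ge3$ with $r^n-1>sm$. Since $N(n,d)\ge\binom{r^n-1+d}{d}/n!$, the binding condition is $D_3$. Hence a bounded number of rows and
$$d=\big((sm+1)!\,g\big)^{1/(sm)}+O(1)$$
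columns suffice, and no number of rows improves this by more than $O(1)$. For binary data with $m=2$, the bound $2g-1$ becomes $\sqrt{6g}+O(1)$.

(ii) Let $g=m=q\to\infty$ with $r$ fixed. The binding condition for square tables is $D_1$, and $r^{n^2}/n!^2\le N(n,n)\le r^{n^2}$. The smallest sufficient side is therefore $\sqrt{2\log_rq}+O(\log\log q)$, instead of $2q-1$.

(iii) Such gains require excluding a larger null set than Keribin et al. (2013) do. Take $r=2$ and $\alpha^1_{k\ell}=u_kv_\ell$, with positive proportions and with $u$ and $v$ each having distinct coordinates in $(0,1)$. Their conditions hold. Yet the distribution depends on $(\boldsymbol\rho,v)$ only through $\sum_\ell\rho_\ell v_\ell^j$ for $j\le n$, and this leaves a curve of solutions when $n\le2m-2$. Theorem 1 thus strengthens the generic conclusion of their theorem, and does not replace it at a specified parameter.

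## 3 Tables with a fixed number of rows

When $n$ is bounded, the extra rows in Theorem 1 affect the exponent of $d$. The next result uses no extra row.

**Theorem 2 (Thin tables)** *Fix $n\ge3$ and $r\ge2$. There is a constant $C=C(n,r)$ such that, whenever $C\le m\le g^{n-1}/C$, the smallest $d$ for which the LBM is generically identifiable from an $n\times d$ table satisfies*
$$\tfrac12\,(gm)^{1/(r^n-1)}\le d\le C\,(gm)^{1/(r^n-1)}.$$

**Proof.** See Appendix D.

Both restrictions on $m$ are needed, up to the value of $C$. If $m>(sg+1)^{n-1}$, then $D_2$ fails for every $d$. If $sm<r^n-1$, then $D_3$ forces a larger order of $d$ as $g\to\infty$.

For binary data with $g=m=q$ large, three rows require exactly the order $q^{2/7}$ columns, and four rows the order $q^{2/15}$. Two rows never suffice for $q\ge3$, by $D_2$.

## 4 Discussion

Up to the error in Theorem 1, three dimension counts are the only obstacles to the generic identifiability of the LBM. We do not know whether that error can be replaced by a constant. We also leave open the exact order of $d$ for fixed $n$ outside the range of Theorem 2. The constants have not been optimised, so for few clusters the sizes $2m-1$ and $2g-1$ may be smaller than ours. Finally, the results concern the distribution of the table. With very few rows, estimation would call for independent replicates, and its rates remain to be studied.

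# Appendices

## A From local to global identifiability

For $F\in\{0,\dots,s\}^{n'\times d'}$ define the moment
$$M_F=\sum_{z\in[g]^{n'}}\sum_{w\in[m]^{d'}}\prod_i\pi_{z_i}\prod_j\rho_{w_j}\prod_{i,j}\alpha^{F_{ij}}_{z_iw_j}.$$
On $\Theta$, this is the probability that $y_{ij}=F_{ij}$ wherever $F_{ij}\ne0$. Let $\Phi_{n,d}$ be the vector of all $M_F$ with $0\le n'\le n$ and $0\le d'\le d$. Knowing $\Phi_{n,d}$ is equivalent to knowing the distribution of the $n\times d$ table.

We regard $\Phi_{n,d}$ as a polynomial map on $\mathbb R^{g+m+sgm}$, without sign or sum constraints. The size $(n,d)$ has *full rank* if the differential of $\Phi_{n,d}$ is injective at some point.

The next lemma plays the role that the theorem of Massarenti and Mella (2024) plays for secant varieties. Its second part uses the following result of Chiantini et al. (2017, Theorem 1.1). If $n\ge3$, $g\ge6$ and $m(g+1)<\binom{g+n}n$, then a sum of $m$ general $n$th powers of linear forms in $g+1$ variables has no other decomposition into at most $m$ such powers.

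**Lemma 1** *Suppose that $(n,d)$ has full rank.*

*(a) The LBM is generically identifiable at size $(n+1,d+1)$.*

*(b) If $n\ge3$, $g\ge6$ and $m(g+1)<\binom{g+n}n$, it is generically identifiable at size $(n,d+1)$.*

**Proof.** Write $\Phi=\Phi_{n,d}$, and let $\Phi^+$ be the moment map at the larger size. Suppose the conclusion fails. Each moment is homogeneous in $\boldsymbol\pi$ and in $\boldsymbol\rho$. Hence a set of positive measure of unconstrained parameters $\theta$ admit some $\theta'$, not a relabelling of $\theta$, with $\Phi^+(\theta')=\Phi^+(\theta)$.

Let $\Sigma$ be the proper algebraic set where $D\Phi$ is not injective. The set $\Phi^{-1}(\Phi(\Sigma))$ is null, because $\Phi(\Sigma)$ has smaller dimension than the parameter space and $\Phi$ is an immersion off $\Sigma$. By semialgebraic choice and generic smoothness (Bochnak et al., 1998), there is an open ball $\Omega$ and a smooth map $\phi$ on $\Omega$, with values outside $\Sigma$, such that $\Phi^+\circ\phi=\Phi^+$ and $\phi(\theta)$ is never a relabelling of $\theta$. We shrink $\Omega$ freely. In particular, on $\Omega$ the proportions are nonzero and distinct, the $\tau_k$ are distinct, and so are the $\sigma_\ell$.

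Call a polynomial $f$ *invariant* if $f\circ\phi=f$. Consider the vector field
$$V=\sum_k\pi_k\tau_k\,\frac{\partial}{\partial\pi_k}.$$
Then $VM_F$ is the sum, over the rows $i$ of $F$, of the moments obtained by appending a column whose only nonzero entry is a $1$ in row $i$. So $V\Phi$ is invariant, and
$$D\Phi(\phi(\theta))\,D\phi(\theta)V(\theta)=(V\Phi)(\theta)=D\Phi(\phi(\theta))\,V(\phi(\theta)).$$
Injectivity gives $D\phi\,V=V\circ\phi$. Therefore $V$ maps invariant polynomials to invariant polynomials, and it can be iterated.

Thus $V^j\sum_k\pi_k=\sum_k\pi_k\tau_k^j$ is invariant for every $j$. These moments determine the measure $\sum_k\pi_k\delta_{\tau_k}$, as in Celisse et al. (2012). After composing $\phi$ with a row relabelling, all $\pi_k$ and $\tau_k$ are invariant.

(a) The same reasoning applies to $W=\sum_\ell\rho_\ell\sigma_\ell\,\partial/\partial\rho_\ell$, so after a column relabelling all $\rho_\ell$ and $\sigma_\ell$ are invariant. Put $\tau_{k,h}=\sum_\ell\rho_\ell\alpha^h_{k\ell}$. The polynomials $V^j\sum_k\pi_k\tau_{k,h}=\sum_k\pi_k\tau_k^j\tau_{k,h}$ are invariant, so Vandermonde inversion shows that each $\tau_{k,h}$ is invariant. Inverting $W^j\tau_{k,h}=\sum_\ell\rho_\ell\sigma_\ell^j\alpha^h_{k\ell}$ then shows that each $\alpha^h_{k\ell}$ is invariant. So $\phi$ is the identity, a contradiction.

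(b) Let $F$ be a single column of length $n'\le n$ with all entries equal to $h$. Then
$$V^jM_F=\sum_z\prod_i\pi_{z_i}\,(\tau_{z_1}+\dots+\tau_{z_{n'}})^j\sum_\ell\rho_\ell\prod_i\alpha^h_{z_i\ell}.$$
For general $\theta$, the sum of the $\tau_{z_i}$ determines $z$ up to order. So every inner sum is invariant. The form $\sum_\ell\rho_\ell(x_0+\sum_k\alpha^h_{k\ell}x_k)^n$ is therefore the same at $\theta$ and at $\phi(\theta)$. By uniqueness of its decomposition, the pairs $(\rho_\ell,\alpha^h_{\cdot\ell})$ agree up to a permutation. This permutation does not depend on $h$, since the $\rho_\ell$ are distinct. This is again a contradiction. ∎

## B A criterion for full rank

For a sequence $z\in[g]^{n'}$ and a *pattern* $P\in\{0,\dots,s\}^{n'}$, put
$$\pi^z=\prod_i\pi_{z_i},\qquad Q_z(P)=\sum_\ell\rho_\ell\prod_i\alpha^{P_i}_{z_i\ell}.$$
The coordinates of the vector $Q_z$ include each $\tau_{z_i}$, and those of $Q_{z'}$ for every subsequence $z'$. We have
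$$M_F=\sum_z\pi^z\prod_jQ_z(F_{\cdot j}).\tag{1}$$
So $\sum_z\pi^zp(Q_z)$ is a linear combination of coordinates of $\Phi_{n,d}$ whenever $n'\le n$ and $p$ is a polynomial of degree at most $d$. We shall choose $p$ so as to discard unwanted sequences, an idea used by Lovász and Sós (2008) and Grzesik et al. (2023).

**Interpolation.** A polynomial *vanishes doubly* at a point if its value and gradient vanish there. A family of points of $\mathbb R^\delta$ is *$t$-free* if values and gradients at these points can be prescribed arbitrarily by a polynomial of degree at most $t$. This is a Zariski open condition.

It holds if, for each point, some polynomial of degree at most $t-1$ is nonzero there and vanishes doubly at the others: multiply that polynomial by affine functions. Taking products gives the first two facts below.

- $I_1$: Distinct points whose coordinates each take at most $L$ values are $(2\delta L+1)$-free.
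- $I_2$: Consider points indexed by $(k_1,\dots,k_K)$. If, for each $i$, an affine map sends them to a $t_i$-free family indexed by $k_i$ alone, then they are $(1+\sum_it_i)$-free.
- $I_3$ (Alexander and Hirschowitz, 1995): If $t\ge5$ and $x(\delta+1)\le\binom{\delta+t}t$, then $x$ general points of $\mathbb R^\delta$ are $t$-free.

**A limiting relation.** Fix $\boldsymbol\alpha$, and take $\rho_\ell=1$ for all $\ell$ in all rank computations. Declare some row clusters *heavy*, with $\pi_k=1$, and the others *light*, with $\pi_k=\varepsilon$. Let $|z|$ be the number of light entries of $z$.

Suppose that $D\Phi_{n,d}$ is not injective along a sequence $\varepsilon\to0$. In the coordinates $(\log\boldsymbol\pi,\boldsymbol\rho,\boldsymbol\alpha)$, unit kernel vectors then have a nonzero limit point $\xi=(\lambda,\dot{\boldsymbol\rho},\dot{\boldsymbol\alpha})$. A dot denotes the derivative along $\xi$. Let $p$ have degree at most $d$ and vanish doubly at all $Q_z$ with $|z|<j$. Differentiating $\sum_z\pi^zp(Q_z)$ along the kernel vectors, dividing by $\varepsilon^j$ and passing to the limit gives
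$$\sum_{|z|=j}\Big\{p(Q_z)\sum_i\lambda_{z_i}+\nabla p(Q_z)\cdot\dot Q_z\Big\}=0.\tag{2}$$

**The criterion.** Divide the row clusters into $\nu\ge0$ *pilots* $1,\dots,\nu$ and $K\ge1$ nonempty groups $G_1,\dots,G_K$ of sizes $g_1,\dots,g_K$. A *transversal* is a sequence $(1,\dots,\nu,k_1,\dots,k_K)$ with $k_i\in G_i$. Consider the following conditions.

- $H_1$: For each $i$, the clusters outside $G_i$ have at most $b$ distinct values of $\tau$, and none of these values is taken in $G_i$.
- $H_2$: Some polynomial $\kappa$ of degree at most $b$ is nonzero at $Q_{(1,\dots,\nu)}$ and zero at all other $Q_z$ with $z\in[\nu]^\nu$. For $\nu=0$, take $\kappa=1$.
- $H_3$: The points $Q_z$, for $z$ transversal, are $t$-free.
- $H_4$: The differential of $(\boldsymbol\rho,\boldsymbol\alpha)\mapsto(Q_z)_{z\text{ transversal}}$ is injective.

**Proposition 1** *Assume $H_1$–$H_4$. Let the pilots be heavy and the groups light. Then $D\Phi_{\nu+K,\;t+2(K+1)b}$ is injective for all small $\varepsilon>0$.*

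**Proof.** Otherwise take $\xi$ as above. Let $\omega_i$ be the univariate polynomial with simple roots at the values of $\tau$ outside $G_i$. Apply (2) to sequences of length $\nu+K$, with $j=K$ and
$$p(Q_z)=f(Q_z)\,\kappa(Q_{(z_1,\dots,z_\nu)})^2\prod_{i=1}^K\omega_i(\tau_{z_{\nu+i}})^2,\qquad\deg f\le t.$$
Among the sequences with $|z|\le K$, the factor multiplying $f$ is nonzero at the transversals and vanishes doubly at all others. By $H_3$, every transversal satisfies $\dot Q_z=0$ and $\sum_i\lambda_{z_i}=0$. By $H_4$, $\dot{\boldsymbol\rho}=0$ and $\dot{\boldsymbol\alpha}=0$.

Varying one entry of a transversal shows that $\lambda$ is constant on each group. Relation (2) for sequences of length one, with $j=1$ and $p=\omega_i(\tau)^2$, shows that this constant is zero. Hence $\sum_{k\le\nu}\lambda_k=0$.

Finally, let $i\le\nu$ and use sequences of length $\nu+1$ with $j=0$. Take for $p$ the product of $\kappa(Q_{(z_1,\dots,z_\nu)})$ and the same expression with $z_{\nu+1}$ in place of $z_i$. Only $z=(1,\dots,\nu,i)$ contributes, so $\lambda_i=0$. Thus $\xi=0$, a contradiction. ∎

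We shall verify the conditions on an affine space $\mathcal A$ of values of $\boldsymbol\alpha$, obtained by prescribing some of the $\tau_k$. An open condition that holds at one point of $\mathcal A$ holds at a general point, so different conditions may be checked at different points.

View each pilot as a group of size one. For each of the resulting $\nu+K$ groups, let $\mathbf v_{i\ell}$ be the vector formed by $1$ and by the $\alpha^h_{k\ell}$ with $k$ in the $i$th group and $h\in[s]$. A *translation* adds a constant to $\alpha^1_{k1},\dots,\alpha^1_{km}$. It changes $\tau_k$ at will and acts on the $\mathbf v_{i\ell}$ by an invertible linear map. Hence a nonempty open condition that is invariant under translations holds at a general point of every $\mathcal A$.

**Lemma 2** *Let $u_1,\dots,u_{\nu+K}$ be integers with $1\le u_i\le\dim\mathbf v_{i\ell}$, and let $U=\sum_iu_i$. If $\prod_iu_i\ge U(m+U)$, then $H_4$ holds at a general point of $\mathcal A$.*

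**Proof.** The coordinates of the transversal $Q_z$ are the entries of the tensor $\sum_\ell\rho_\ell\bigotimes_i\mathbf v_{i\ell}$. So $H_4$ says that the tangent spaces to the cone of rank-one tensors, at these $m$ summands, are linearly independent. This condition is open and invariant under translations, so it suffices to exhibit one such configuration.

We use Blomenhofer and Casarotti (2023, Theorem 1.1). If an irreducible cone of dimension $\delta$ is invariant in an irreducible representation $\mathcal L$ of a group, then its tangent spaces at $m$ general points are independent whenever $m\le\dim\mathcal L/\delta-\delta$. This applies to the rank-one tensors of $\bigotimes_i\mathbb C^{u_i}$, for which $\delta\le U$.

Now enlarge each factor to its full dimension. The tangent directions gained in different factors lie in complementary summands. Those gained in factor $i$ are independent, because $m$ general rank-one tensors are independent in a space of dimension $\prod_{j\ne i}u_j\ge m$. ∎

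**Lemma 3** *Let $1\le\nu\le2m+20$. The values $\tau_1,\dots,\tau_\nu$ can be prescribed among $O(\log2\nu)$ nonnegative integers so that $H_2$ holds at a general point of $\mathcal A$, with $b=O(\log2\nu)$.*

**Proof.** If $\nu<100$, prescribe $\tau_k=k$ and take $\kappa=\prod_i\prod_{k\in[\nu]\setminus\{i\}}(\tau_{z_i}-k)$.

Otherwise let $a=\lceil\log_2\nu\rceil$, so that $2a\le m$. Let $\mathcal S$ consist of the $2a$ sets $[j]$ and
$$S_j=\{j\}\cup\{i\in[\nu]\setminus[a]:\text{ the $j$th binary digit of $i-1$ is }0\},\qquad j\in[a].$$
We have $|S_j|\ge\nu/2-a>a$. A permutation preserving $\mathcal S$ therefore preserves each $[j]$ and fixes $1,\dots,a$. It then preserves each $S_j$, so it is the identity.

On the pilots, let $2a$ columns of $\boldsymbol\alpha^1$ be the indicators of these sets, and let all other entries be zero. Prescribe the resulting $\tau_k$, which lie in $\{0,\dots,2a\}$. The expression
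$$\sum_\ell\prod_{i\in S}\alpha^1_{z_i\ell}\prod_{i\notin S}(1-\alpha^1_{z_i\ell})$$
is a linear form in $Q_z$. Let $\kappa_0$ be the product of these forms over $S\in\mathcal S$. At the chosen point, $\kappa_0(Q_z)$ equals $1$ for the identity and $0$ for every other permutation $z$.

Permuting the positions in $\kappa_0$ shows that polynomials of degree $2a$ take arbitrary values at the $\nu!$ permutations. This is an open condition. So, at a general point of $\mathcal A$, some $\kappa_1$ of degree at most $2a$ is nonzero at the identity and zero at the other permutations.

The polynomial $\kappa_2(Q_z)=\sum_\sigma\operatorname{sgn}(\sigma)\kappa_0(Q_{z\circ\sigma})$ vanishes whenever $z$ has a repeated entry, whatever $\boldsymbol\alpha$ is. At the identity it equals $1$ for the chosen point, so it is nonzero at a general point. Take $\kappa=\kappa_1\kappa_2$. ∎

**Lemma 4** *Let $\nu=0$ and $m\ge Kr^{K-1}$. There are constants $c(P)$ such that, for any reals $x_k(P)$ given for $k\in G_i$ and $P_i\ne0$, some $\boldsymbol\alpha$ satisfies*
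$$Q_z(P)=c(P)+\sum_{i:P_i\ne0}x_{z_i}(P)\qquad\text{for every transversal }z.$$

**Proof.** Use one column cluster for each pair $(i,a)$ with $i\in[K]$ and $a\in\{0,\dots,s\}^{[K]\setminus\{i\}}$. On this column, put $\alpha^h=1_{\{h=a_j\}}$ in each group $G_j$ with $j\ne i$, and leave the entries of $G_i$ free. Set the remaining columns to zero.

The column $(i,a)$ contributes $\alpha^{P_i}_{z_i,(i,a)}Z(P_{-i},a)$ to $Q_z(P)$, where
$$Z(P_{-i},a)=\prod_{j\ne i}1_{\{P_j\in\{0,a_j\}\}}.\tag{3}$$
For $P_i=0$ this contribution is constant. The matrix $Z$ is unitriangular in lexicographic order, so the total contributions for $P_i\ne0$ can be prescribed freely. ∎

If $\mathbf e_i$ is the pattern whose only nonzero entry is a $1$ at position $i$, this construction gives $\tau_k=c(\mathbf e_i)+x_k(\mathbf e_i)$ for $k\in G_i$.

## C Proof of Theorem 1

### Necessity

The distribution of the table is invariant under row and column permutations, so it lies in a simplex of dimension $N(n,d)-1$. If $D_1$ fails, this is smaller than $\dim\Theta$.

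For fixed $\boldsymbol\pi$, equation (1) shows that the distribution depends only on the moments of orders $1,\dots,n$ of the measure $\sum_\ell\rho_\ell\delta_{\alpha_{\cdot\ell}}$ on $\mathbb R^{sg}$. There are $\binom{sg+n}n-1$ such moments and $m(sg+1)-1$ free parameters in $(\boldsymbol\rho,\boldsymbol\alpha)$. Condition $D_2$ compares these two numbers, and $D_3$ is symmetric.

So if one condition fails, the differential of the parametrisation is nowhere injective. By the constant rank theorem, almost every parameter lies on a curve along which the distribution is constant. This proves (a).

### Preliminaries for sufficiency

Counting multisets of columns gives $N(n,d)\le B(n,d):=\binom{r^n-1+d}d$. Put
$$\psi(n,d)=\log B(n,d)=\sum_{j=1}^d\log\Big(1+\frac{r^n-1}j\Big).$$
The terms decrease in $j$, so $\psi(n,d)/d$ is nonincreasing in $d$. Each term is convex in $n$ and vanishes at $n=0$, so $\psi(n,d)/n$ is nondecreasing in $n$.

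**Lemma 5** *Let $0<x\le1$ and $\log\prod_ig_i\le x\psi(n',d)$. Suppose that, for each $i$, an affine map sends the transversal $Q_z$ to general points of $\mathbb R^\delta$ indexed by $k_i\in G_i$, where $\delta\ge2(r^{n'}-1)$. Then $H_3$ holds with $t\le xd+6K+1$.*

**Proof.** Put $\delta_0=r^{n'}-1$ and $t_i=\lceil d\log g_i/\psi(n',d)\rceil\le d$. Then $g_i\le\binom{\delta_0+t_i}{t_i}$. Counting products of monomials in two disjoint sets of variables gives
$$\binom{\delta+t_i+2}{t_i+2}\ge\binom{\delta_0+t_i}{t_i}\binom{\delta-\delta_0+2}2\ge g_i(\delta+1).$$
By $I_3$, the $i$th family is $(t_i+5)$-free. Now apply $I_2$. ∎

From $D_1$ we only use $gm\le\min\{B(n,d),B(d,n)\}$. This inequality, $D_2$ and $D_3$ persist when $n$ and $d$ increase. At the cost of a constant in $e$, we may therefore assume $n,d\ge n_0$, for a large absolute constant $n_0$. If $g,m<40$, the theorem of Keribin et al. (2013), in its categorical form, already applies. We assume $\max(g,m)\ge40$.

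In the first two steps, $X$ is the $r^\nu\times m$ matrix with columns $\bigotimes_{i\le\nu}\mathbf v_{i\ell}$. It has maximal rank at a general point of $\mathcal A$. The coordinates of a transversal $Q_z$ include $X\alpha^h_{k_i\cdot}$ for all $i\in[K]$ and $h\in[s]$.

### Step 1: few column clusters

*Let $m\le g$ and $\mu=\lceil\log_rm\rceil$. Let $\nu$ be the least positive integer with $\nu\ge\mu+3+2\log_2(\nu+1)$. Then $(\nu+1,\,d+O(\log2\nu))$ has full rank.*

We have $\nu\le2\mu+20$, so $\nu<g$ and Lemma 3 applies. Take $K=1$ and leave $\tau$ free on $G_1$. Then $H_1$ and $H_2$ hold with $b=O(\log2\nu)$.

Apply Lemma 2 with $u_i=r$ for the pilots and $u_{\nu+1}=1$. Here $U\le r(\nu+1)$, and
$$U(m+U)\le2r^{\mu+2}(\nu+1)^2\le r^\nu,$$
which gives $H_4$.

Since $X$ has rank $m$, a fixed linear map sends $Q_{(1,\dots,\nu,k)}$ to $\alpha_{k\cdot}\in\mathbb R^{sm}$. These general points are $d$-free by $D_3$ and $I_3$. So $H_3$ holds with $t=d+1$, and Proposition 1 applies.

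### Step 2: three groups

*Let $r^{n+4}<m\le g$. Then $(n+7,\,d+O(\log n))$ has full rank.*

Take $\nu=n+4$, $K=3$ and $g_1=g_2=\lceil2\sqrt m\rceil$. As $n\ge n_0$, we have $\nu+2g_1\le m/2-1$, so $g_3\ge\lceil m/2\rceil$. Prescribe $\tau$ on the pilots by Lemma 3, and $\tau=-i$ on $G_i$. Then $H_1$ and $H_2$ hold with $b=O(\log n)$.

In Lemma 2, take $u_i=1$ for the pilots, and $g_1,g_2,\lceil m/2\rceil$ for the groups. Then $U\le m$ and $\prod_iu_i\ge2m^2$, which gives $H_4$.

The matrix $X$ now has full row rank. One coordinate of $(X\alpha^h_{k\cdot})_{h\in[s]}$ is $\tau_k$, and the other $\delta=sr^{n+4}-1$ coordinates are general. Moreover,
$$g_1g_2g_3\le8gm\le8B(n,d)\le B(n+3,d),$$
where the last inequality comes from the term $j=1$ of $\psi$. Lemma 5, with $n'=n+3$ and $x=1$, gives $H_3$ with $t\le d+19$. Proposition 1 applies.

### Step 3: long tables

*Let $r^{2n}<g\le m$ and $d>n^3$. Then $(K,d)$ has full rank for $K=n+\lceil3\log_2n\rceil$.*

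Take $\nu=0$, and note that $K\le2n$. Let $g_0$ be the least positive integer with $(sg_0)^{K-1}\ge4sm$. We claim that $g_0\le g/(2K)$. Indeed, $D_2$ gives $m\le(2sg)^{n-1}$, so
$$\frac{\big(s\lfloor g/(2K)\rfloor\big)^{K-1}}{4sm}\ge\frac{g^{K-n}}{2^{n+1}(8n)^{2n}}\ge\frac{n^{6n}}{2^{n+1}(8n)^{2n}}\ge1.$$

Take $g_1=\dots=g_{K-1}=g_0$, so that $g_K\ge g/2$. With $u_i=sg_i$ we have $U=sg$ and $\prod_iu_i\ge2s^2gm\ge U(m+U)$. This gives $H_4$.

The minimality of $g_0$ gives $\prod_ig_i\le2^{K+1}gm$. Also $\psi(n,d)\ge\log(2^{n^2}/n!)\ge\frac{n^2}2\log2$. With $n'=n+\lfloor\log_2n\rfloor$, it follows that
$$\log\prod_ig_i\le\frac{n+5}n\,\psi(n,d)\le\frac{n+5}{n'}\,\psi(n',d).$$

For each $i$, at least $r^K/2-1$ patterns $P\ne\mathbf e_i$ have $P_i\ne0$. Put $\delta=2r^{n'}$. Since $r^{K-n'}\ge n^2$, there are at least $K\delta$ such patterns. We can therefore greedily reserve $\delta$ of them for each $i$, with no pattern reserved twice.

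Lemma 4 applies because $m>r^{2n}\ge Kr^{K-1}$. For $k\in G_i$, choose $x_k(\mathbf e_i)$ so that $\tau_k=i$, take $x_k(P)$ general on the patterns reserved for $i$, and take it to be zero otherwise. Then $H_1$ holds with $b=K$. Lemma 5 gives $H_3$ at this point, hence at a general point with these values of $\tau$.

The number of columns required by Proposition 1 is at most
$$\frac{n+5}{n'}\,d+6K+1+2K(K+1).$$
This is at most $d$, since $d>n^3$ and $n'-n-5\ge\lfloor\log_2n_0\rfloor-5$ is large.

### Conclusion

Transposing the table if necessary, assume $m\le g$.

- If $n\le d^3$, use Step 1 when $m\le r^{n+4}$ and Step 2 otherwise. Both add $O(\log n)=O(\log\min(n,d))$ rows and columns.
- If $n>d^3$ and $m\le r^{2d}$, use Step 1. It needs at most $4d+21\le n$ rows and adds $O(\log d)$ columns.
- If $n>d^3$ and $m>r^{2d}$, apply Step 3 to the transposed table. It adds $O(\log d)$ columns.

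In each case Lemma 1(a) completes the proof. ∎

## D Proof of Theorem 2

Constants may now depend on $n$ and $r$. Put
$$R_0=r^{n-1}-1,\qquad R_1=sr^{n-1},\qquad R=R_0+R_1=r^n-1,\qquad L=(gm)^{1/R}.$$
The lower bound follows from $D_1$, since $gm\le B(n,d)\le(2d)^R$.

For large $C$, we have $g\ge6$ and $m(g+1)<\binom{g+n}n$. By Lemma 1(b), it remains to prove full rank at size $(n,O(L))$. We use $\nu=0$, $K=n$ and $g_1=\dots=g_{n-1}=g_0$.

**Lemma 6** *Let $m\ge nr^{n-1}$, $L_1\ge1$ and $s\le\gamma\le R_1$. Suppose that $g_n\le L_1^\gamma$ and $g_0^{n-1}\le L_1^{R-\gamma}$. Then the $\tau_k$ can be prescribed so that $H_1$ and $H_3$ hold at a general point of $\mathcal A$, with $b,t=O(L_1)$. If $\gamma=R_1$, the points $Q_{z'}$ with $z'\in G_1\times\dots\times G_{n-1}$ are also $O(L_1)$-free.*

**Proof.** We share each of the $R$ nonzero patterns $P$ among the positions of its support, with weights $w_i(P)$ summing to one. Put $w_n(P)=1$ on the $s$ patterns supported by $\{n\}$, and $w_n(P)=(\gamma-s)/(R_1-s)$ on the other patterns with $P_n\ne0$. In every pattern, divide the remaining weight equally among the other positions of the support. Position $n$ receives total weight $\gamma$. By symmetry, every other position receives $(R-\gamma)/(n-1)$.

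Put $L_i(P)=\lceil L_1^{w_i(P)}\rceil$. Then $\prod_PL_i(P)\ge g_i$ and $\prod_iL_i(P)\le2^nL_1$. Give the clusters $k\in G_i$ distinct strings of digits $\zeta_k(P)\in\{0,\dots,L_i(P)-1\}$. Apply Lemma 4 with
$$x_k(P)=\zeta_k(P)\prod_{j<i}L_j(P),$$
and shift $x_k(\mathbf e_i)$ by a constant depending on $i$, so that different groups have different values of $\tau$.

Each coordinate of $Q_z$ takes at most $2^nL_1$ values on the transversals. Its mixed-radix expansion reveals the digits, so the transversal $Q_z$ are distinct. If $\gamma=R_1$, the coordinates with $P_n=0$ already determine $z_1,\dots,z_{n-1}$. The assertions follow from $I_1$ and openness. ∎

### The case $g^{R_0}\le m^{R_1}$

Take $g_0=\lceil(6m)^{1/(n-1)}\rceil$ and $g_n=g-(n-1)g_0$. For large $C$, both $g_n$ and $m$ are at least $(n-1)g_0$. In Lemma 2, take $u_i=g_0$ for $i<n$ and $u_n=\min(g_n,m)$. Then $U\le2u_n\le2m$, so $U(m+U)\le6mu_n\le\prod_iu_i$. This gives $H_4$.

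Define $L_1=(g_0^{n-1}g_n)^{1/R}=O(L)$, and define $\gamma$ by $g_n=L_1^\gamma$. From $g_n\ge g_0$ we get $\gamma\ge R/n\ge s$. From $g_n^{R_0}\le g_0^{(n-1)R_1}$ we get $\gamma\le R_1$. Lemma 6 and Proposition 1 give full rank.

### The case $g^{R_0}>m^{R_1}$

Here $m<L^{R_0}$ and $g>L^{R_1}$. Put
$$g_0=\big\lceil2n^24^{R_0}L^{R_0/(n-1)}\big\rceil.$$
For large $C$ we have $ng_0<g$. Form $n$ groups of size $g_0$, call their union the *core*, and let $G'$ be the set of remaining clusters.

Apply Lemma 2 to the core with $u_i=g_0$; this is allowed because $g_0^{n-1}\ge nm+n^2g_0$. Apply Lemma 6 with $\gamma=R_1$ and $L_1=g_0^{(n-1)/R_0}=O(L)$. By Proposition 1 and homogeneity in $\boldsymbol\pi$, the core model has an injective differential at size $(n,O(L))$, for $\pi_k=1$ and general $\boldsymbol\alpha\in\mathcal A$.

Now make the core heavy and $G'$ light, and let $\xi$ satisfy (2). We show that $\xi=0$. Taking $j=0$ shows that $\dot{\boldsymbol\rho}$ and all core components of $\xi$ vanish.

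Write $a=(a_\ell)_{\ell\in[m]}$, with $a_\ell\in\mathbb R^s$, for the block probabilities of a cluster of $G'$. For $z'\in G_1\times\dots\times G_{n-1}$, the coordinates of $Q_{(z',k)}$ with $P_n\ne0$ are $\Lambda_{z'}\alpha_{k\cdot}$, where
$$\Lambda_{z'}a=\Big(\sum_\ell a_\ell\prod_{i<n}\alpha^{P_i}_{z_i\ell}\Big)_{P\in\{0,\dots,s\}^{n-1}}.$$
Let $\mathcal E$ be the span of the functions $f\circ\Lambda_{z'}$, over all such $z'$ and all $f$ of degree at most $C'L$. The constant $C'$ is chosen large enough for Lemma 7 below.

By $H_1$ and the last assertion of Lemma 6, some polynomial of degree $O(L)$ is nonzero at $Q_{z'}$ and zero at all other core sequences of length $n-1$. Let $\omega$, of degree $O(L)$, have the core values of $\tau$ as its roots. Apply (2), with $j=1$, to the product of this polynomial, of $\omega(\tau_{z_n})^2$, and of a polynomial $f$ in the coordinates with $P_n\ne0$. This gives
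$$\sum_{k\in G'}\big\{\varphi(\alpha_{k\cdot})\lambda_k+\nabla\varphi(\alpha_{k\cdot})\cdot\dot\alpha_{k\cdot}\big\}=0\qquad\text{for all }\varphi\in\omega(\tau)^2\mathcal E.$$
For general clusters in $G'$, we have $\omega(\tau_k)\ne0$. So the following lemma gives $\xi=0$ and completes the proof.

**Lemma 7** *For a general core, the functions of $\mathcal E$ take arbitrary values and gradients at $g$ general points of $\mathbb R^{sm}$.*

**Proof.** Call a space of polynomials *rich* if it has this property at some $g$ points, hence at general points. Richness of $\mathcal E$ is an open condition on the core, and translations leave $\mathcal E$ unchanged. So one core suffices. Richness is preserved by invertible linear changes of variables. Also, if limits of elements of a family of spaces span a rich space, then the spaces close enough to the limit are rich. We pass to two successive limits.

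*First limit.* Reserve $R_0$ columns, indexed by the $c\in\{0,\dots,s\}^{n-1}$ other than $\mathbf 1=(1,\dots,1)$. On column $c$, put $\alpha^h=1_{\{h=c_i\}}$ in $G_i$ for $i<n$. On every other column, put $\alpha^1_{k\ell}=\beta_{k\ell}/\eta$, set the other levels to zero, and substitute $\eta^{n-1}a_\ell$ for $a_\ell$.

Let $\eta\to0$. The components $P\ne\mathbf 1$ of $\Lambda_{z'}a$ tend to an invertible linear function of the reserved variables $a_{\rm res}$, given by a principal submatrix of (3). The component $\mathbf 1$ tends to
$$Y_{z'}=\sum_{\ell\text{ not reserved}}a_\ell\prod_{i<n}\beta_{z_i\ell}\in\mathbb R^s.$$
It suffices to choose $\beta$ so that the functions $f(a_{\rm res},Y_{z'})$ span a rich space.

*Second limit.* Divide the unreserved columns into one column $*$, a set indexed by $I=[n-1]\times[R_0]$, and a remainder $J$. Put
$$w=\lceil m^{1/(n-1)}\rceil,\qquad T=\big\lceil(L^{R_0}/m)^{1/|I|}\big\rceil\le2L,$$
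and identify $J$ with a subset of $[w]^{n-1}$. We have $(w+1)(2T)^{R_0}\le3\cdot4^{R_0}L^{R_0/(n-1)}\le g_0$. So for each $i<n$, every label $(\zeta,t)\in\{0,\dots,w\}\times\{0,\dots,2T-1\}^{R_0}$ can be given to some $k\in G_i$. For that cluster, with a new small parameter $\eta$, put
$$\beta_{k*}=1,\qquad\beta_{k,(i,c)}=\eta t_c,\qquad\beta_{k,(j,c)}=1\ \ (j\ne i),\qquad\beta_{k\ell}=1_{\{\ell_i=\zeta\}}\ \ (\ell\in J).$$

Set $a_0=0$. For every $\ell\in J\cup\{0\}$ and $t\in\{0,\dots,2T-1\}^I$, some $z'$ then has
$$Y_{z'}=a_*+a_\ell+\eta\sum_{c\in I}t_ca_c.$$
Take finite differences in $t$, rescale, and let $\eta\to0$. For every $\mathbf j\in\{0,\dots,2T-1\}^I$, this produces the limits
$$\Big(\prod_{c\in I}(a_c\cdot\nabla_Y)^{j_c}f\Big)(a_{\rm res},\,a_*+a_\ell).\tag{4}$$

*Richness of the limit.* Consider the points with $x=(a_{\rm res},a_*)\in[\lceil L\rceil]^{R_1}$, with $a_c=(y_c,0,\dots,0)$ for $c\in I$, where $y\in[T]^I$, and with $a_\ell=0$ for $\ell\in J$. There are at least $L^{R_1}L^{R_0}/m=g$ of them. Suppose that coefficients $\lambda$ and directions $\dot a$, attached to these points, define a functional annihilating all the functions (4). We must show that they vanish.

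Write $\partial_h=\partial/\partial Y^h$. Given a polynomial $\phi$ of degree at most $3R_1\lceil L\rceil+2$, choose $f$ with $\partial_1^{|\mathbf j|-1}f=\phi$; for $\mathbf j=0$, take $f=\partial_1\phi$. Such an $f$ exists with degree $O(L)$, and this fixes $C'$. The relation for (4) reads
$$\sum_{x,y}\Big\{y^{\mathbf j}\,\nabla\partial_1\phi(x)\cdot(\dot x+\dot a_\ell)+\lambda y^{\mathbf j}\,\partial_1\phi(x)+\sum_{h=1}^s\partial_h\phi(x)\;\dot a_I^h\cdot\nabla y^{\mathbf j}\Big\}=0,$$
where $\dot a_\ell$ is added to the $a_*$ components of $\dot x$.

Cubes of Lagrange polynomials, multiplied by quadratics, prescribe the first and second derivatives of $\phi$ freely on the grid of values of $x$. Hence, for each $x$,
$$\sum_yy^{\mathbf j}(\dot x+\dot a_\ell)=0,\qquad\sum_y\big(\lambda y^{\mathbf j}+\dot a_I^1\cdot\nabla y^{\mathbf j}\big)=0,\qquad\sum_y\dot a_I^h\cdot\nabla y^{\mathbf j}=0\quad(h\ge2).$$
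Polynomials of degree at most $2T-1$ in each variable take arbitrary values and gradients on $[T]^I$. So $\lambda=0$, $\dot a_I=0$ and $\dot x+\dot a_\ell=0$ at every point. Taking $\ell=0$ and then $\ell\in J$ gives $\dot a=0$. ∎
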